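# Sharp representation and approximation results for Kolmogorov nets in functional estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much smoothness is lost when a function of $d$ variables is written as an absolutely convergent sum of superpositions of smooth functions of $k<d$ variables. Let $s\ge1$ and $s>k/2$. Every $C^t$-function has such a representation with $C^s$-components if $t>s+(d-k)/2$, and a generic one has none if $t<s+(d-k)/2$. For $k=1$ this concerns sums of Kolmogorov's form. For $k\ge2$ the converse holds at every depth, which gives the sharp counterpart of Vitushkin's theorem for infinite sums. We deduce the optimal exponent $\frac12+\frac s{d-k}$ for approximation by finite nets with bounded coefficients, and the minimax rate in regression. The proofs rest on an $L^1$ lower bound for waves in the plane and on Rademacher averages of finite differences.

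*Keywords:* Kolmogorov nets; superpositions; metric entropy; functional estimation

## 1 Introduction

The accuracy of a net estimator depends on three things: which functions are mixtures of the basis functions, how well such mixtures are approximated by nets with $K$ terms, and how large the class of mixtures is. Döhler and Rüschendorf (2000), building on Yukich, Stinchcombe, and White (1995) and Makovoz (1996), treated the second question for bases with polynomial covering numbers. As the general aim they named approximation by sums of the type in Kolmogorov's (1957) theorem,

$$\sum_i\Psi_i\Big(\sum_{j=1}^d\alpha_{ij}(x_j)\Big),\tag{1}$$

with simple inner and outer functions. If simple means bounded in $C^s$, the basis has exponential covering numbers and their theorem does not apply. We answer all three questions for this basis, and for its analogue with outer functions of $k$ variables.

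For finite sums there is a classical obstruction. If $t<sd/k$, some $C^t$-function of $d$ variables is not a finite superposition of $C^s$-functions of $k$ variables (Vitushkin (1954); see Kolmogorov and Tikhomirov (1959) for the proof by entropy). Models (1) of fixed size can be estimated at the univariate rate (Horowitz and Mammen (2007)). Neither result covers nets whose width is free and whose total norm is bounded, such as wide regularized versions of the Kolmogorov–Arnold networks of Liu et al. (2025).

For such nets a Fourier expansion, as in Barron (1993), gives a representation when $t>s+d/2$. Bounds on Rademacher complexity, as in E and Wojtowytsch (2020) and Nakhleh and Nowak (2026), can exclude only $t<d/2$. Sharp results are known for one hidden layer with a fixed power of the ReLU (Siegel and Xu (2024), Mao, Siegel, and Xu (2026)), and a second ReLU layer changes the answer (Maiale (2026)). In the $L^2$-Sobolev scale, ridge functions are known to account for $(d-1)/2$ derivatives (Petrushev (1998)). For $C^s$-components the threshold has, to our knowledge, not been determined.

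We show that it equals $s+(d-k)/2$. It is reached with one hidden layer and quadratic inner functions, and for $k\ge2$ no number of further layers lowers it. Curvature is essential: with affine inner functions the threshold for (1) is $s+d/2$. The construction uses the cone square function estimate of Guth, Wang, and Zhang (2020). Sections 2–4 prove the representation theorem and its converse, Section 5 gives the rate for finite nets, and Section 6 treats ridge nets and regression.

## 2 Representation by continuous nets

Throughout, $U=[0,1]^d$ and

$$1\le k<d,\qquad s\ge1,\qquad s>\frac k2,\qquad t_*=s+\frac{d-k}2 .$$

$C^t$ is the usual Hölder space; for integer $t$ we require the derivatives of order $t-1$ to be Lipschitz. The spectrum of a function is the support of its Fourier transform. The signs $\lesssim$ and $\asymp$ hide constants which depend only on fixed parameters.

Starting from the additive functions

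$$V_0=\Big\{\sum_{j=1}^d\alpha_j(x_j);\ \|\alpha_j\|_{C^s[0,1]}\le1\Big\},$$

define for $L\ge1$

$$\mathcal F_L=\{\Psi(a_1,\dots,a_k);\ \|\Psi\|_{C^s(\mathbb R^k)}\le1,\ a_i\in V_{L-1}\},\qquad V_L=c\ell\operatorname{conv}\mathcal F_L,\tag{2}$$

with closure in the sup-norm. The elements of $\mathcal Z_L=\bigcup_{M>0}MV_L$ are the *continuous nets* with $L$ hidden layers. Any integral of functions in $\mathcal F_L$ against a signed measure $\nu$ lies in $|\nu|V_L$. The spaces $\mathcal Z_L$ increase with $L$, and their union contains all finite superpositions of $C^s$-functions of $k$ variables. For $k=L=1$ the basis functions are the terms of (1).

Let $\mathcal Q\subset\mathcal F_1$ consist of the functions in which all $\alpha_j$ are polynomials of degree at most two. Let $|f|_{\mathcal Q}$ be the infimum of $\sum|\beta_i|$ over all series $f=\sum_{i\ge1}\beta_if_i$ on $U$ with $f_i\in\mathcal Q$.

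**Theorem 2.1**

1. *If $t>t_*$, then $|f|_{\mathcal Q}\lesssim\|f\|_{C^t(U)}$ for all $f\in C^t(U)$. Moreover, if $F$ is bounded and real on $\mathbb R^d$ with spectrum in $\{|\xi|\le R\}$, $R\ge1$, then for every $\varepsilon>0$*
$$|F|_{\mathcal Q}\le C_\varepsilon R^{t_*+\varepsilon}\|F\|_\infty.\tag{3}$$
2. *If $0<t<t_*$, then $\mathcal Z_1\cap C^t(U)$ is meagre in $C^t(U)$. If $k\ge2$, or if $k=1$ and $d\le2s-1$, the same holds with $\bigcup_L\mathcal Z_L$ in place of $\mathcal Z_1$.*

Part 2 is proved in Section 4. Part 1 rests on the following inequality, proved in Section 3. It says that a wave cannot be much smaller in $L^1$, on average over a time interval, than it was at time zero. Let $E_r$ be the Fourier multiplier $\exp(ir\xi_2^2/\xi_1)$ on $\mathbb R^2$.

**Lemma 2.2** *If $\phi$ is a Schwartz function on $\mathbb R^2$ with spectrum in $[1,2]\times[-2,2]$, then for $R\ge1$ and $\varepsilon>0$*
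$$\|\phi\|_1\le C_\varepsilon R^\varepsilon\int_1^2\|E_{aR}\phi\|_1\,da.\tag{4}$$

**Proof of Theorem 2.1, part 1:** Fix an integer $N_0>s+d$. Periodic extension and expansion in a Fourier series give
$$|g|_{\mathcal Q}\lesssim\|g\|_{C^{N_0}(U)}.\tag{5}$$
Periodic extension followed by a smooth dyadic decomposition gives linear operators $P_j$ with
$$f=\sum_{j\ge0}P_jf\ \text{ on }U,\qquad\|P_jf\|_\infty\lesssim2^{-jt}\|f\|_{C^t(U)},\tag{6}$$
where $P_jf$ is a trigonometric polynomial of degree $O(2^j)$. So it suffices to prove (3). Let $\|F\|_\infty=1$.

Put $\Gamma=[1,2]\times[-2,2]^{d-1}$. Use a smooth partition of unity in frequency, treat bounded frequencies by (5), and permute coordinates and conjugate where necessary. It then remains to bound $|\operatorname{Re}\Pi F|_{\mathcal Q}$, where $\Pi$ has multiplier $\pi(\xi/R)$ for a fixed real smooth $\pi$ supported in $\Gamma$.

For $a=(a_j)_{j>k}\in[1,2]^{d-k}$ let $\mathbf E_a$ have multiplier $\exp(i\sum_{j>k}a_j\xi_j^2/\xi_1)$. Rescale (4) and apply it successively in the planes $(x_1,x_j)$, $j>k$. By Fubini's theorem, every Schwartz function $\phi$ on $\mathbb R^d$ satisfies
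$$|\langle\Pi\phi,F\rangle|\le\|\Pi\phi\|_1\lesssim R^\varepsilon\int\|\mathbf E_a\Pi\phi\|_1\,da .$$
By the Hahn–Banach theorem there is a measurable function $G_a(x)$ with
$$\Pi F=\int\mathbf E_{-a}\Pi G_a\,da,\qquad|G_a(x)|\lesssim R^\varepsilon.$$

For $y=(y_j)_{j>k}$ put
$$q_{a,y}(x)=x_1+\sum_{j>k}\frac{(x_j-y_j)^2}{4a_j}.$$
The Fresnel integral of $\exp\big(i\xi_1(x_j-y_j)^2/(4a_j)+i\xi_jy_j\big)$ over $y_j$ equals
$$(4\pi ia_j/\xi_1)^{1/2}\exp(i\xi_jx_j-ia_j\xi_j^2/\xi_1).$$
For $x\in U$ and $\xi\in R\Gamma$ its stationary point lies in $[-8,9]$. Inserting a smooth cutoff equal to one on $[-10,10]$ therefore changes the integral, and all its derivatives in $x$ and $\xi$, by $O(R^{-N})$ for every $N$. Let $\chi(y)$ be the product of these cutoffs. On $U$ we obtain
$$\mathbf E_{-a}\Pi G_a(x)=\int\widetilde G_a\big(q_{a,y}(x),x_2,\dots,x_k,y\big)\chi(y)\,dy+r_a(x).\tag{7}$$
Here $\widetilde G_a$ results from $G_a$ by the multiplier $\pi(\xi/R)\prod_{j>k}(\xi_1/4\pi ia_j)^{1/2}$. The remainder $r_a(x)$ is the integral of $G_a(z)$ against a kernel whose $x$-derivatives are $O(R^{-N}(1+|z|)^{-d-1})$. Hence
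$$\|\widetilde G_a\|_{C^s}\lesssim R^{s+(d-k)/2+\varepsilon},\qquad\|r_a\|_{C^{N_0}(U)}\lesssim1 .$$

After rescaling $q_{a,y}$ by a constant, the real parts of the integrands in (7) lie in $CR^{t_*+\varepsilon}\mathcal Q$. For fixed $R$ they form a relatively compact subset of $C^{N_0}(U)$. Their integral over $(a,y)$ is thus within $C^{N_0}$-distance one of a finite combination of elements of $\mathcal Q$ with coefficient sum $O(R^{t_*+\varepsilon})$. Applying (5) to the remainders proves (3). □

**Remark 2.3**

a) The condition $s>k/2$ is equivalent to $t_*<sd/k$. So in our whole range absolutely convergent sums pass Vitushkin's barrier. In Hilbert's case $d=3$, $k=2$, finite superpositions require $t\ge3s/2$, whereas infinite sums lose only half a derivative.

b) The endpoint $t=t_*$ is not decided here. Neither is the threshold for $k=1$, $L\ge2$, $d>2s-1$.

## 3 An $L^1$ inequality for waves

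We use Theorem 1.1 of Guth, Wang, and Zhang (2020), written for the cone $\xi_1\xi_3=\xi_2^2$, which is a linear image of the light cone. Let $0<\sigma\le1$. For $v\in\sigma\mathbb Z$ with $|v|\le C_0$, let $g_v\in L^4(\mathbb R^3)$ have spectrum in
$$\tfrac12\le\xi_1\le3,\qquad|\xi_2-v\xi_1|\le C_0\sigma,\qquad|\xi_3-2v\xi_2+v^2\xi_1|\le C_0\sigma^2.\tag{8}$$
Then
$$\Big\|\sum_vg_v\Big\|_4\le C(\varepsilon,C_0)\,\sigma^{-\varepsilon}\Big\|\Big(\sum_v|g_v|^2\Big)^{1/2}\Big\|_4.\tag{9}$$

We show that the $L^1$-norm of a wave controls those of its square functions, refining the angular scale in boundedly many steps. The restriction to a thin radial interval is borrowed from the same paper. The maximal estimate in Step 2 is of the type in Mockenhaupt, Seeger, and Sogge (1992), the majorants in Step 3 are those of Peetre (1975), and the truncation is modelled on Chang and Fefferman (1980).

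**Proof of Lemma 2.2:**

*Step 1: Notation.* Fix an integer $J\ge100$, on which constants may depend, and put
$$H=\lfloor R^{1/(2J+1)}\rfloor,\qquad B=H^{1/J},\qquad\sigma_j=H^{-j},\qquad b=\tfrac32R\sigma_J^2\asymp H.$$
We prove (4) with $H^{76}$ in place of $R^\varepsilon$, which suffices as $J$ is arbitrary. Since $\|E_r\phi\|_1\lesssim(1+|r|)^3\|\phi\|_1$ for all real $r$, we may assume that $R$ is large. By a smooth partition of unity in $\xi_1$, at the cost of a factor $O(H)$, we may also assume that $\xi_1$ lies in an interval of length $1/H$ on the spectrum of $\phi$.

Let $\kappa\ge0$ be an even Schwartz function on $\mathbb R$ with integral one, positive on $[-1,1]$, and with spectrum in $[-1,1]$. Put
$$u(x_1,x_2,x_3)=\kappa(\sigma_J^2x_3-b)\,E_{x_3}\phi(x_1,x_2).$$
On its spectrum $|\xi_3-\xi_2^2/\xi_1|\le\sigma_J^2$. For $x_3\notin[R,2R]$ the argument of $\kappa$ has modulus at least $b/3$. Therefore
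$$\sigma_J^2\|u\|_1\lesssim H\int_1^2\|E_{aR}\phi\|_1\,da+R^{-1}\|\phi\|_1.\tag{10}$$

Choose an even integer $n=n(J)$ with $B^{n-18}\ge R^{10}$ for large $R$. Let $\varrho$ be the cardinal B-spline of order $n$, supported in $[0,n]$. It is of class $C^{n-2}$, its integer translates sum to one, and $\varrho(t)=\sum_lc_l\varrho(Ht-l)$ with $0\le c_l\le1$.

A *sector of level* $j\le J$ is a pair $\theta=(v,\sigma)$ with $\sigma=\sigma_j$, $v\in\sigma\mathbb Z$, $|v|\le n+2$. Let $\varrho_\theta$ be the operator with multiplier $\varrho((\xi_2/\xi_1-v)/\sigma)$, and put
$$u_\theta=\varrho_\theta u,\qquad S_j=\Big(\sum_{\theta\text{ of level }j}|u_\theta|^2\Big)^{1/2}.$$
Then $u_\theta$ is bounded and integrable, its spectrum lies in (8), and $\|S_0\|_1\lesssim\|u\|_1$. Define
$$A_\theta x=\big((x_1+vx_2+v^2x_3)/H,\ \sigma(x_2+2vx_3),\ \sigma^2x_3\big),\qquad|x|_\theta=|A_\theta x|_\infty .$$
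As a function of $A_\theta x$, $u_\theta$ has spectrum in a cube of bounded side. Finally put
$$W_\theta(x)=\det A_\theta\,(1+|x|_\theta)^{-4},\qquad\kappa_\theta(x)=\det A_\theta\,\kappa^{\otimes3}(A_\theta x).$$

*Step 2: A maximal estimate.* For a fixed level let $\mathcal Mg=\max_\theta W_\theta*|g|$. We claim that
$$\|\mathcal Mg\|_{L^2(\mathbb R^3)}+\sigma^{-1}\|\mathcal Mg(\cdot,0)\|_{L^2(\mathbb R^2)}\lesssim\log R\,\|g\|_{L^2(\mathbb R^3)}.\tag{11}$$
Since $W_\theta\lesssim\sum_{i\ge0}2^{-4i}\kappa_\theta(2^{-i}\cdot)$, it suffices by dilation to treat $\kappa_\theta$. A further dilation by $\sigma^2$ removes the factor $\sigma^{-1}$ and turns the multiplier of $\kappa_\theta$ into
$$\hat\kappa(H\sigma^2\xi_1)\,\hat\kappa(\sigma q'(v)/2)\,\hat\kappa(q(v)),\qquad q(v)=\xi_3-2v\xi_2+v^2\xi_1 .$$

Let $v$ range over $[-n-2,n+2]$. On the support, $\omega=(1+|\xi_1|+q'(v)^2)^{1/2}\le3/\sigma$. Split the multiplier smoothly into $O(\log R)$ pieces on which $\omega\asymp\ell$, for dyadic $\ell\ge1$. Each piece has three properties:

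- Its $v$-derivative is $O(\sigma|\xi_1|+|q'|+|\xi_1|/\ell)=O(\ell)$.
- For fixed $\xi$ its support in $v$ has measure $O(1/\ell)$. Indeed $|q|\le1$ there, and $|q''|\gtrsim\ell^2$ or $|q'|\gtrsim\ell$ or $\ell\lesssim1$.
- For fixed $v,\xi_1,\xi_2$ its support in $\xi_3$ has length at most 2.

Let $g_v$ be the result of applying this piece to $g$. Plancherel's theorem, together with Cauchy–Schwarz in $\xi_3$ for the second norm in (11), gives in both norms
$$\int\big(\ell\|g_v\|^2+\ell^{-1}\|\partial_vg_v\|^2\big)\,dv\lesssim\|g\|_2^2 .$$
The left side dominates $\|\sup_v|g_v|\|^2$ up to a constant. This proves (11).

*Step 3: Majorants and truncation.* Fix a level $j$, write $S=S_j$, and put
$$m_\theta(x)=\sup_y\frac{|u_\theta(y)|}{(1+|x-y|_\theta)^8},\qquad S^*=\Big(\sum_\theta m_\theta^2\Big)^{1/2}.$$
Then $m_\theta(x)\le(1+|x-y|_\theta)^8m_\theta(y)$. Reproducing $u_\theta$ by a Schwartz kernel gives
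$$m_\theta(x)\lesssim\det A_\theta\int\frac{|u_\theta(y)|\,dy}{(1+|x-y|_\theta)^8}\le m_\theta(x)^{1/2}\,\big(W_\theta*|u_\theta|^{1/2}\big)(x).$$
The map $(g_\theta)\mapsto(W_\theta*g_\theta)$ has norm $O(1)$ on $L^2(\ell^2)$ and $O(\log R)$ on $L^2(\ell^\infty)$. By interpolation it has norm $O(\sqrt{\log R})$ on $L^2(\ell^4)$. Taking $g_\theta=|u_\theta|^{1/2}$ yields
$$\|S^*\|_1\lesssim\log R\,\|S\|_1.\tag{12}$$

For $\Lambda>0$ let $\Omega=\{S^*>\Lambda\}$. Let $D_\theta$ be the set of $y$ for which $\Omega$ fills more than half of the box $\{|\cdot-y|_\theta\le1\}$. Put $\chi_\theta=\kappa_\theta*1_{D_\theta^c}$, so that $0\le\chi_\theta\le1$. For $y\notin D_\theta$, $m_\theta(y)^2$ is at most a constant times the mean of $m_\theta^21_{\Omega^c}$ over this box. Hence
$$\chi_\theta m_\theta^2\lesssim W_\theta*(m_\theta^21_{\Omega^c}).\tag{13}$$
For $y\in D_\theta$ we have $\mathcal M1_\Omega(x)\ge4(2+|x-y|_\theta)^{-4}$. So $\mathcal M1_\Omega(x)\le B^{-5}$ forces $|x-y|_\theta\ge B^{5/4}$, and the rapid decay of $\kappa$ gives
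$$\mathcal M1_\Omega(x)\le B^{-5},\ \ |z|_\theta\le(n+1)B\quad\Longrightarrow\quad1-\chi_\theta(x-z)\le R^{-10}.\tag{14}$$

*Step 4: One refinement.* We prove
$$\|S_j\|_1\lesssim B^{35}\|S_{j-1}\|_1,\qquad1\le j\le J.\tag{15}$$
Let $\theta$ have level $j$ and $\tau$ level $j-1$. Put $\sigma=\sigma_j$ and $T=S_{j-1}$, and write $\theta\sim\tau$ if $|v_\theta-v_\tau|\le nH\sigma$. Each $\theta$ is related to $O(1)$ sectors $\tau$, and each $\tau$ to $O(H)$ sectors $\theta$. The properties of $\varrho$ give
$$u_\tau=\sum_{\theta\sim\tau}c_{\tau\theta}u_\theta\quad(0\le c_{\tau\theta}\le1),\qquad u_\theta=\sum_{\tau\sim\theta}\varrho_\theta u_\tau.$$

For $z=(z_1,z_2,0)$ put
$$\|z\|_\tau=\max(|z_1+v_\tau z_2|/H,\ \sigma|z_2|),\qquad w_\tau(z)=\frac\sigma H(1+\|z\|_\tau)^{-n}.$$
Then $|z|_\theta\le(n+1)\|z\|_\tau$ for $\theta\sim\tau$. Cut off the multipliers of $\varrho_\theta$, $\theta\sim\tau$, smoothly to a $\xi_1$-interval of length $O(1/H)$. In the variables $H\xi_1$ and $(\xi_2-v_\tau\xi_1)/\sigma$ they have bounded derivatives up to order $n/2$, and their supports have bounded measure and bounded overlap. By Plancherel's theorem, any combination of them with $\ell^2$-normalized coefficients has a kernel $h$ with $\int|h|^2/w_\tau\lesssim1$. Cauchy–Schwarz and $\ell^2$-duality now give
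$$S(x)^2\lesssim\sum_\tau\int_{\mathbb R^2}|u_\tau(x-z)|^2w_\tau(z)\,dz.\tag{16}$$

Given $\lambda>0$, truncate at $\Lambda=B^{11}\lambda$ and put
$$u'_\tau=\sum_{\theta\sim\tau}c_{\tau\theta}\chi_\theta u_\theta,\qquad T'=\Big(\sum_\tau|u'_\tau|^2\Big)^{1/2}.$$
The spectra of $\chi_\theta u_\theta$ still satisfy (8), with a larger $C_0$. Apply (9) to $\sum_\tau\pm u'_\tau$ and average over the signs. Then test (13) against $g\in L^2$ and use (11). These two steps give
$$\int T'^4\lesssim B\Big\|\sum_\theta\chi_\theta m_\theta^2\Big\|_2^2\lesssim B\log^2R\int_{\Omega^c}(S^*)^4.\tag{17}$$

By (11) the set $\widetilde\Omega=\Omega\cup\{\mathcal M1_\Omega>B^{-5}\}$ has measure $\lesssim B^{10}\log^2R\,|\Omega|$. Let $x\notin\widetilde\Omega$. We have
$$|u_\tau-u'_\tau|^2(x-z)\lesssim H(1+\|z\|_\tau)^{16}\sum_{\theta\sim\tau}\big(1-\chi_\theta(x-z)\big)^2m_\theta(x)^2.$$
Use (14) where $\|z\|_\tau\le B$ and the choice of $n$ elsewhere. It follows that
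$$\sum_\tau\int|u_\tau-u'_\tau|^2(x-z)\,w_\tau(z)\,dz\lesssim R^{-9}S^*(x)^2\le R^{-1}\lambda^2.$$
Insert $|u_\tau|\le\min(|u_\tau|,|u'_\tau|)+|u_\tau-u'_\tau|$ in (16) and apply Chebyshev's inequality. For large $R$,
$$|\{S>\lambda\}|\lesssim|\widetilde\Omega|+\lambda^{-2}\int\min(T,T')^2.$$
Moreover
$$\min(T,T')^2\le T^21_{\{T\le\lambda\}}+B^{35}\lambda^21_{\{T>\lambda\}}+B^{-35}\lambda^{-2}T'^4.$$
Using (17) and integrating over $\lambda\in(0,\infty)$ we obtain
$$\|S\|_1\lesssim B^{35}\|T\|_1+B^{-1}\log^2R\,\|S^*\|_1.$$
By (12) the last term can be absorbed. This proves (15).

*Step 5: Return to time zero.* Take the level $J$, so that $\sigma=\sigma_J$, and put $\phi_\theta=\varrho_\theta\phi$. Then $\|\phi_\theta\|_1\lesssim\|\phi\|_1$, and $\phi_\theta=\kappa(0)^{-1}E_{-r}u_\theta(\cdot,r)$ for $r=b/\sigma^2$. Write
$$\xi_2^2/\xi_1=2v\xi_2-v^2\xi_1+(\xi_2-v\xi_1)^2/\xi_1.$$
The linear part moves the point $(x,0)$ by $r(v^2,-2v,1)$, a vector of $|\cdot|_\theta$-length $b$. In the variables $H\xi_1$ and $(\xi_2-v\xi_1)/\sigma$, the remaining multiplier has $l$-th derivatives $O(b^l)$ near the spectrum. After a cutoff its kernel, in the dual variables $y$, is $O(b^{11}(1+|y|)^{-11})$. Consequently
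$$|\phi_\theta(x)|\lesssim H^{19}m_\theta(x,0).$$

For $\Lambda>0$ put $\phi'=\sum_\theta\chi_\theta(\cdot,0)\phi_\theta$. The spectra of the summands have bounded overlap, and $\int W_\theta\,dx_1dx_2\lesssim\sigma^2$. So (13) gives
$$\|\phi'\|_2^2\lesssim H^{38}\sigma^2\int_{\Omega^c}(S^*)^2.$$
Put $e=R^{-10}\sum_\theta|\phi_\theta|$, so that $\|e\|_1\le\frac12\|\phi\|_1$. By (14) and (11), $|\phi|\le|\phi'|+e$ outside a set of measure $O(B^{11}\sigma^2|\Omega|)$. Thus
$$|\{|\phi|-e>\Lambda\}|\lesssim H^{38}\sigma^2\Big(|\{S^*>\Lambda\}|+\Lambda^{-2}\int_{\{S^*\le\Lambda\}}(S^*)^2\Big).$$
Integration over $\Lambda$, followed by (12) and (15), gives
$$\|\phi\|_1\lesssim H^{38}\sigma_J^2\|S^*\|_1\lesssim H^{74}\sigma_J^2\|u\|_1.$$
Now use (10), whose last term is absorbed since $H^{74}/R\to0$. With the factor $H$ from Step 1 the total loss is $H^{76}$. □

## 4 Covering numbers of continuous nets

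Let $N_q(\delta,\cdot)$ denote covering numbers in $L^q(U)$, and put $p=d/t_*<2$. The condition $p\le k$ always holds for $k\ge2$; for $k=1$ it means $d\le2s-1$.

**Theorem 4.1** *Suppose that $L=1$, or that $p\le k$ and $L\ge1$. Then for $2\le q\le\infty$, as $\delta\to0$,*
$$\log N_q(\delta,V_L)\asymp\delta^{-p}.\tag{18}$$

For a class $\mathcal G$ of real functions on any set, write $\|\mathcal G\|=\sup_{g\in\mathcal G}\|g\|_\infty$ and, with independent random signs $\epsilon_i$,
$$w(\mathcal G)=\sup_{n}\ \sup_{z_1,\dots,z_n}n^{-1/2}\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\epsilon_ig(z_i)\Big|.$$
This functional is subadditive. It does not increase under closed convex hulls, substitution of the argument, or multiplication by a fixed function bounded by one. The contraction inequality with polarization, and Dudley's bound (see Ledoux and Talagrand (1991)), give
$$w(\mathcal G\mathcal G')\lesssim\|\mathcal G\|w(\mathcal G')+\|\mathcal G'\|w(\mathcal G),\qquad w(\mathcal G)\lesssim\int_0^{\|\mathcal G\|}\sqrt{1+\log N_\infty(\delta,\mathcal G)}\,d\delta.\tag{19}$$

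Conversely, if $\mathcal G\subset\mathbb R^n$ is bounded, convex and symmetric, then for $0<r<2$
$$\log N_\infty(\delta,\mathcal G)\le C_r\,n\Big(\frac{w(\mathcal G)}{\delta\sqrt n}\Big)^r.\tag{20}$$
To see this, we use Rudelson and Vershynin (2006, Theorem 4.4). It implies that $\mathcal A\subset[-1,1]^n$ satisfies $\log N_\infty(\frac14,\mathcal A)\lesssim v\log^2(4n/v)$, where $v$ is the fat-shattering dimension of $\mathcal A$ at a universal scale. Clearly $v\lesssim w(\mathcal A)^2$, and $v\log^2(4n/v)\le C_rn(v/n)^{r/2}$. For $\mathcal A=(2\delta)^{-1}\mathcal G\cap[-1,1]^n$ we have $N_\infty(\delta,\mathcal G)\le N_\infty(2\delta,\mathcal G)N_\infty(\frac14,\mathcal A)$. Summation over $\delta,2\delta,4\delta,\dots$ gives (20).

For $R\ge1$ let $\Delta$ be the difference operator with step $1/R$ in a coordinate direction. We consider $\Delta^jg$ where all its arguments lie in $U$. Say that a class depending on $R$ *has order* $\rho$ if
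$$\|\mathcal G\|\lesssim\rho\quad\text{and}\quad w(\mathcal G)\lesssim\rho R^{k/2}$$
uniformly in $R$. By (19), orders multiply under products. Call a class $\mathcal T$ *regular* if $\Delta^j\mathcal T$ has order $R^{-(j\wedge s)}$ for each $j\ge1$.

**Lemma 4.2** *Let $\mathcal T$ be bounded and regular, with $\log N_\infty(\delta,\mathcal T)\lesssim\delta^{-r}$ for some $r\le k$, $r<2$. Then the closed convex hull of $\{\Psi(a);\ \|\Psi\|_{C^s}\le1,\ a\in\mathcal T^k\}$ is regular.*

**Proof:** For $\lambda\ge1$ let $\mathcal E_\lambda$ consist of the functions on $\mathbb R^k$ bounded by one with spectrum in $\{|\xi|\le2\lambda\}$. They have Lipschitz constant $O(\lambda)$ and $C^k$-norm $O(\lambda^k)$. Hence
$$\log N_\infty(\delta,\mathcal E_\lambda\circ\mathcal T^k)\lesssim\lambda^k/\delta+(\lambda/\delta)^r,\qquad w(\mathcal E_\lambda\circ\mathcal T^k)\lesssim\lambda^{k/2}.\tag{21}$$
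Only the boundedness and the entropy of $\mathcal T$ are used here.

Let $\Psi_\lambda$ be a smooth low-pass filtering of $\Psi$ with spectrum in $\{|\xi|\le\lambda\}$. Then $\|\Psi-\Psi_\lambda\|_\infty\lesssim\lambda^{-s}$, and the $l$-th derivatives of $\Psi_\lambda$ are $O(\lambda^{(l-s)_+})$. Write $\Psi-\Psi_R$ as the sum of $\Psi_{2\lambda}-\Psi_\lambda$ over $\lambda=R,2R,\dots$. Since $s>k/2$, (21) shows that the functions $(\Psi-\Psi_R)(a)$, and so their differences, have order $R^{-s}$.

For the remaining part use Newton's interpolation polynomial $\gamma(\tau)=\sum_{i=0}^j\binom\tau i\Delta^ia(x)$. We have
$$\Delta^j[\Psi_R(a)](x)=\int_{[0,1]^j}(\Psi_R\circ\gamma)^{(j)}(\tau_1+\dots+\tau_j)\,d\tau.$$
Fix $\tau\in[0,j]$ and regard everything as a function of $x$. For $i\ge1$, $\gamma^{(i)}(\tau)$ is a bounded combination of $\Delta^ia,\dots,\Delta^ja$, so its components have order $R^{-(i\wedge s)}$. Also $\gamma(\tau)$ is a bounded combination of translates of $a$. So by (21) the $l$-th derivatives of $\Psi_R$, evaluated at $\gamma(\tau)$, have order $R^{(l-s)_+}$.

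By the chain rule the integrand is a finite sum of products of order $R^{-\zeta}$, where
$$\zeta=\sum_{i=1}^l(j_i\wedge s)-(l-s)_+,\qquad j_i\ge1,\quad\sum_ij_i=j.$$
If $l\ge s$, then $\zeta\ge l-(l-s)=s$. If $l<s$, then $\zeta\ge j\wedge s$. The lemma follows. □

**Proof of Theorem 4.1:** *Upper bound.* We first show that a bounded, convex, symmetric and regular class $V\subset C(U)$ satisfies $\log N_\infty(\delta,V)\lesssim\delta^{-p}$.

Fix an integer $m>s$. On each dyadic cube of side $2^{-j}$ let $I_jf$ be the tensor product interpolant of $f$ at $m^d$ equally spaced nodes. Let $\mathcal G_j$ be the set of vectors of values of $f-I_jf$, $f\in V$, at the $n_j\asymp2^{jd}$ nodes of level $j+1$. The maximum norm of this vector dominates $\|I_{j+1}f-I_jf\|_\infty$ up to a constant.

Each entry is a linear functional on a grid of $(2m-1)^d$ points which vanishes on polynomials of degree less than $m$ in each variable. It is therefore a bounded combination of $m$-th coordinate differences. Regularity gives $w(\mathcal G_j)\lesssim2^{-j(s-k/2)}$, and (20) gives
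$$\log N_\infty(\delta_j,\mathcal G_j)\le C_r2^{jd}\,(2^{-jt_*}/\delta_j)^r.$$
Let $\delta=2^{-Jt_*}$ and $\delta_j=\delta(1+|j-J|)^{-2}$. Use some $r<p$ for $j\le J$ and some $r\in(p,2)$ for $j>J$. The bounds sum to $O(2^{Jd})=O(\delta^{-p})$, and $I_0f$ contributes $O(\log(1/\delta))$. Since $\sum\delta_j\lesssim\delta$, the claim follows.

Lemma 4.2, applied to the coordinate functions, shows that $V_0$ is regular. Its entropy is $O(\delta^{-1/s})$ with $1/s\le1$. So $V_1$ is regular and satisfies the upper bound. If $p\le k$, the lemma can be applied again with $r=p$, and induction covers all $L$.

*Lower bound.* Since $V_1\subset C_LV_L$, it suffices to treat $L=1$ and $q=2$. We use nearly orthogonal ridge functions, in the spirit of Makovoz (1996) and Siegel and Xu (2024).

For an integer $R$ let
$$\Phi(u)=\prod_{j\le k}\Big(\frac{\sin\pi Ru_j}{R\sin\pi u_j}\Big)^2.$$
The translates $\Phi(u-l/R)$, $l\in\{0,\dots,R-1\}^k$, sum to one and interpolate on the grid $l/R$. For $\omega\in\{0,\dots,R-1\}^{d-k}$ and real $c_{\omega l}$ put $g_\omega=\sum_lc_{\omega l}\Phi(\cdot-l/R)$. Its degree is less than $R$ in each variable, so $R^{-k}\sum_lc_{\omega l}^2\le2^k\|g_\omega\|_2^2$. With $x''=(x_{k+1},\dots,x_d)$ define
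$$f_c(x)=R^{-s-(d-k)}\sum_\omega\cos(4\pi Ru_1)\,g_\omega(u)\Big|_{u=(x_1+\omega\cdot x''/R,\,x_2,\dots,x_k)}.$$
If all $|c_{\omega l}|\le1$, then $f_c\in CV_1$.

Use Parseval's identity in $x_1,\dots,x_k$. The frequencies $j_1$ in $x_1$ satisfy $R<|j_1|<3R$. For fixed $j_1$ the functions $\exp(2\pi ij_1\omega\cdot x''/R)$ are orthogonal on $[0,R/|j_1|]^{d-k}$. Hence
$$\|f_c\|_2^2\gtrsim R^{-2t_*-d}\sum_{\omega,l}c_{\omega l}^2.$$
By the Varshamov–Gilbert bound, $V_1$ contains $\exp(c_1R^d)$ functions at mutual $L^2$-distance at least $c_0R^{-t_*}$, for some $c_0,c_1>0$. □

**Proof of Theorem 2.1, part 2:** The sets $MV_L\cap C^t(U)$ are closed, convex and symmetric in $C^t(U)$. If one had an interior point, it would contain a ball about zero. Such a ball has sup-norm entropy of order $\delta^{-d/t}$ (Kolmogorov and Tikhomirov (1959)). This contradicts (18), since $d/t>p$. So each set is nowhere dense, and we take the union over integers $M$ and the admissible $L$. □

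## 5 Optimal rates for finite nets

Put
$$\mathcal N_K(M)=\Big\{\sum_{i=1}^K\beta_if_i;\ f_i\in\mathcal F_1,\ \sum_i|\beta_i|\le M\Big\}.$$
Since $\log N_\infty(\eta,\mathcal F_1)\asymp\eta^{-k/s}$, Makovoz's theorem improves the rate $K^{-1/2}$ for this basis only by a power of $\log K$. The true gain is a power of $K$.

**Theorem 5.1** *For $f\in MV_1$ and $\varepsilon>0$ there is $f_K\in\mathcal N_K(2M)$ with*
$$\|f-f_K\|_\infty\le C_\varepsilon M\,K^{-\frac12-\frac s{d-k}+\varepsilon}.\tag{22}$$
*Conversely, for every $M\ge1$,*
$$\sup_{f\in V_1}\ \inf_{g\in\mathcal N_K(M)}\|f-g\|_{L^2(U)}\ge c_M\,K^{-\frac12-\frac s{d-k}}.\tag{23}$$

**Proof:** For (22) let $M=1$. We sample, and use (3) to write the smooth part of the sampling error as a continuous net of half the size.

Let $f$ be a finite convex combination of elements of $\mathcal F_1$. Let $g$ be the mean of $K$ independent draws from it, and put $e=f-g$. The class $\mathcal F_1$ is bounded in $C^s(U)$, so we may use (6) with $t=s$. The sup-norm of $P_je$ is comparable with its maximum over $O(2^{jd})$ points. Hoeffding's inequality gives
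$$\mathbb E\|P_je\|_\infty\lesssim2^{-js}\sqrt{(j+1)/K}.$$
Summing with weights $2^{js}(j+1)^{-2}$, we find a sample for which
$$\|P_je\|_\infty\lesssim(j+1)^22^{-js}K^{-1/2}\quad\text{for all }j.$$
Choose $2^J\asymp K^{1/(d-k)-\varepsilon'}$ with small $\varepsilon'>0$. By (3), $\sum_{j\le J}P_je\in\frac12V_1$ for large $K$. The remaining terms have sup-norm $O(J^22^{-Js}K^{-1/2})$. By density,
$$V_1\subset\mathcal N_K(1)+\tfrac12V_1+\{h;\ \|h\|_\infty\le CJ^22^{-Js}K^{-1/2}\}.$$
Iterate this inclusion $\lceil t_*\log_2K\rceil$ times. We obtain $O(K\log K)$ terms with coefficient sum at most 2, and an error $O(J^22^{-Js}K^{-1/2})+K^{-t_*}$. This proves (22).

For (23) take an $\eta$-net of $\mathcal F_1$ in the sup-norm, with $\eta=(\gamma/R)^s$ and $0<\gamma<1$. Each $g\in\mathcal N_K(M)$ is a sum $g_0+g_1$, where $g_0$ uses only elements of the net and
$$g_1\in M\operatorname{conv}\{f-f';\ f,f'\in\mathcal F_1,\ \|f-f'\|_\infty\le\eta\}.$$
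Let $\delta=c_0R^{-t_*}/8$, with $c_0,c_1$ from the proof of Theorem 4.1. At $L^2$-accuracy $\delta$ the functions $g_0$ have entropy $O(K(R/\gamma)^k+K\log(MR))$. By the inequalities of Dudley and Sudakov the functions $g_1$ have entropy
$$O(M^2\eta^{2-k/s}\delta^{-2})=O(M^2\gamma^{2s-k}R^d).$$
Choose first $\gamma$ small and then $R=\lceil C_MK^{1/(d-k)}\rceil$ with $C_M$ large. Then $\log N_2(2\delta,\mathcal N_K(M))<c_1R^d$. So some member of the $8\delta$-separated family in $V_1$ has distance at least $\delta$ from $\mathcal N_K(M)$. Since $t_*/(d-k)=\frac12+\frac s{d-k}$, this is (23). □

## 6 Examples

### 6.1 Ridge nets

Let $k=1$. Affine inner functions in (1) lead to the projection pursuit class
$$V_{\rm ridge}=c\ell\operatorname{conv}\{\Psi(\omega\cdot x);\ |\omega|=1,\ \|\Psi\|_{C^s}\le1\}.$$
It needs exactly half a derivative more than the class with quadratic inner functions.

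**Theorem 6.1** *The inclusion $C^t(U)\subset\bigcup_MMV_{\rm ridge}$ holds for $t>s+d/2$ and fails for $t<s+d/2$.*

**Proof:** For $t>s+d/2$ a periodic extension of $f$ satisfies $\sum(1+|\xi|)^s|\hat f(\xi)|<\infty$, which gives the inclusion.

Conversely, suppose the inclusion holds. By Baire's theorem the unit ball of $C^t(U)$ lies in some $MV_{\rm ridge}$. Let $\psi\ne0$ be a real Schwartz function with spectrum in $\{1\le|\xi|\le2\}$, and let $\chi\ge0$, $\chi\ne0$, be smooth and supported inside $U$. Take $m\asymp R^{d-1}$ unit vectors with $\pm\omega_i$ separated by $1/R$, and put
$$F(x)=\sum_{i=1}^m\epsilon_i\psi\big(R(\omega_i\cdot x-b_i)\big),$$
where the signs $\epsilon_i$ and the uniform shifts $b_i\in[-2d,2d]$ are independent. At each point of $U$ the variance is of order $R^{d-2}$. Apply Bernstein's inequality to $F$ and its derivatives on a grid of polynomial size. We find a realization with
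$$\int\chi F^2\gtrsim R^{d-2},\qquad\|F\|_{C^t(U)}\lesssim R^{t+(d-2)/2}\log R.$$

Consider a basis function $\Psi(\omega\cdot x)$. The product $\Psi_{R/2}(\omega\cdot x)F(x)$ has no spectrum in $\{|\xi|<R/2\}$, so its integral against $\chi$ decays faster than any power of $R$. The rest $\Psi-\Psi_{R/2}$ is $O(R^{-s})$. Let $\vartheta_i$ be the angle between $\omega$ and $\omega_i$. If $R\sin\vartheta_i>1$, integrate the $i$-th term by parts $d$ times along the component of $\omega_i$ orthogonal to $\omega$. All antiderivatives of $\psi$ can be taken to be Schwartz functions, so
$$\Big|\int\Psi(\omega\cdot x)\chi F\Big|\lesssim R^{-s-1}\Big(1+\sum_i(1+R\sin\vartheta_i)^{-d}\Big)\lesssim R^{-s-1}.$$
This bound extends to $V_{\rm ridge}$. Hence $R^{d-2}\lesssim R^{t+(d-2)/2-s-1}\log R$ for all large $R$, and so $t\ge s+d/2$. □

### 6.2 Regression

Let $Y_i=f(X_i)+Z_i$, $1\le i\le n$, where the $X_i$ have law $\mu$ on $U$, the $Z_i$ are standard normal, and all are independent. Put
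$$\delta_n^2=n^{-\frac{2s+d-k}{2s+2d-k}}.$$

**Theorem 6.2** *Let $L$ be as in Theorem 4.1 and $f\in V_L$.*

1. *For every $\mu$, the least squares estimator over $V_L$ satisfies $\|\hat f-f\|_{L^2(\mu)}=O_P(\delta_n)$.*
2. *For $L=1$ the same holds for least squares over $\mathcal N_K(2)$, provided that $K\ge n^{(d-k)/(2s+2d-k)+\varepsilon}$ for some $\varepsilon>0$.*
3. *For uniform $\mu$, the minimax squared $L^2$-risk over $V_L$ is of order $\delta_n^2$.*

**Proof:** Note that $\delta_n=n^{-1/(2+p)}$. Least squares over a uniformly bounded class with sup-norm entropy $O(\delta^{-p})$, $p<2$, converges at this rate whenever the class contains a function within sup-distance $O(\delta_n)$ of $f$ (van der Vaart and Wellner (1996, Section 3.4)). So parts 1 and 2 follow from (18) and (22). For a uniformly bounded class with $L^2(\mu)$-entropy of order $\delta^{-p}$, the minimax squared risk is of order $n^{-2/(2+p)}$ (Yang and Barron (1999)). With (18) this gives part 3. □

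**Remark 6.3** For Kolmogorov's form (1) the squared rate is $n^{-(2s+d-1)/(2s+2d-1)}$. Allowing unbounded width thus loses the univariate rate of fixed-size models, but the rate remains faster than $n^{-1/2}$ in every dimension. By (23), the exponent in the condition on $K$ cannot be lowered if the rate is to hold uniformly over $V_1$.
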